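# Model-free integral action for conservative abstract systems with input nonlinearities: an exact condition on the gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we study set-point regulation of conservative, and more generally impedance passive, well-posed linear systems driven through an unknown monotone Lipschitz nonlinearity. The regulated output need not be collocated with the actuator, and the plant need not be exponentially stabilizable. We assume that the generator has a compact inverse, that the passive output is measured and approximately observable, and that the sign of the steady-state gain is known. Several inputs are allowed under definiteness, symmetry and gradient conditions. The controller adds to a damping term an integrator whose gain is a positive nonincreasing function $\kappa$, either of time or of the accumulated squared error. We prove that it regulates every such plant, from every initial state and for all feasible constant references and disturbances, if and only if $\kappa$ is square integrable but not integrable. Finally, we apply the result to two wave equations, one of which no constant gain can regulate.

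## I. Introduction

Integral action is valued because it achieves exact regulation with almost no model. For an exponentially stable plant, it suffices to know the sign of the steady-state gain and to use a small integrator gain [2], [3], [4]. This remains true with input nonlinearities [5], [9], [10], and for plants that are stable in the $L^2$ input-output sense [8]. The threshold on the gain need not be known either: in the exponentially stable case, any positive gain that tends to zero and is not integrable will do [6], [7].

Conservative systems fall outside this theory. Finitely many bounded actuators cannot stabilize an infinite-dimensional conservative plant exponentially, and a saturation must be shared between damping and integral action. Ma, Andrieu, Astolfi, Bajodek, Xu and Lou [1] combined Slemrod's argument [11] with forwarding to stabilize such a plant in cascade with an integrator, through any monotone Lipschitz nonlinearity that vanishes only at zero. Like other forwarding designs [12], their feedback uses the whole state and the model. References, disturbances and model errors are not considered there.

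Passivity-based regulators [13], [14], [15] need much less information, but they regulate the passive output itself. For a conservative single-input plant, that output has zero steady-state gain, so no set-point can be assigned to it. Model-free tracking of its integral within prescribed bounds is studied in [16]. To our knowledge, it has remained open whether a general output of a conservative plant can be regulated without a model.

We show that it can, with a proportional-integral controller, and we determine exactly which nonincreasing gains work for all plants. The answer is

$$\int_0^\infty\kappa=\infty,\qquad \int_0^\infty\kappa^2<\infty. \tag{1}$$

These are the step-size conditions of Robbins and Monro [17], although our problem contains no noise. The second condition has no counterpart in the exponentially stable theory. It is needed because an undamped mode can make the integrator oscillate for an arbitrarily long time, while other undamped modes store the injected energy.

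Sufficiency rests on a new estimate (Proposition 1). It bounds the distance of the damped nonlinear plant to its moving equilibrium by the $L^2$ norm of the *rate* of the integrator state. Unlike the input-to-state estimates of [18], it assumes no exponential stabilizability. Its proof averages the nonlinearity against a nonnegative kernel, an idea related to the multipliers of Zames and Falb [19]. The proof of necessity uses the classical fact that many lossless oscillators can imitate a damper on a finite horizon [20].

Sections II and III contain the assumptions and the results, which are proved in Section IV. Section V treats two wave equations.

*Notations.* The Euclidean product and norm are $a\cdot b$ and $|a|$. The space $\mathcal X$ is a real Hilbert space with norm $\|\cdot\|$, complexified when needed. The domain $D(\mathcal A)$ carries the graph norm. We write $\|\cdot\|_2$ for $L^2$ norms in time, $*$ for convolution, and $\hat f(\omega)=\int e^{-i\omega t}f(t)\,dt$.

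## II. Problem statement and preliminaries

To include boundary control, we write the plant as

$$
\begin{aligned}
\dot x&=\mathcal A(x-\mathcal Ep)+d,\qquad p=\psi(u),\\
y&=\mathcal C_y(x-\mathcal Ep)+Hp,\\
e&=\mathcal C_e(x-\mathcal Ep)+Gp-r.
\end{aligned}\tag{2}
$$

Here $\mathcal A$ generates a $C_0$-semigroup on $\mathcal X$, $\mathcal E\in\mathcal L(\mathbb R^m,\mathcal X)$, $\mathcal C_y,\mathcal C_e\in\mathcal L(D(\mathcal A),\mathbb R^m)$, and $G,H\in\mathbb R^{m\times m}$. The disturbance $d\in\mathcal X$ and the reference $r\in\mathbb R^m$ are constant. Only the passive output $y$ and the error $e$ are measured.

The *linear system* is (2) with $d=0$, $r=0$ and $p$ as a free input. A solution is classical if $x$ is $C^1$, $p$ is continuous, and $x-\mathcal Ep$ is continuous in $D(\mathcal A)$.

**Assumption 1.** The following hold.

1. The linear system is well-posed: for every $T>0$ there is $c_T$ such that classical solutions satisfy
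$$\sup_{[0,T]}\|x\|+\|y\|_{L^2(0,T)}+\|e\|_{L^2(0,T)}\le c_T\big(\|x(0)\|+\|p\|_{L^2(0,T)}\big).$$
2. It is impedance passive: there is a coercive self-adjoint $\mathcal P\in\mathcal L(\mathcal X)$ such that $\langle\mathcal P\mathcal A(x-\mathcal Ep),x\rangle\le p\cdot y$ whenever $x-\mathcal Ep\in D(\mathcal A)$.
3. The operator $\mathcal A$ is invertible and $\mathcal A^{-1}$ is compact.

The plant is conservative when equality holds in item 2. By item 1 and density, solutions are defined for all $x(0)\in\mathcal X$ and $p\in L^2_{\rm loc}$; see [21]. The case $d\ne0$ reduces to this one by translating $x$ by $\mathcal A^{-1}d$.

**Assumption 2.** The following hold.

1. The matrix $G+G^\top$ is positive definite, and $H$ is symmetric.
2. The pair $(\mathcal A,\mathcal C_y)$ is approximately observable: in the linear system, $p=0$ and $y=0$ on $\mathbb R_+$ imply $x(0)=0$.

For $m=1$, item 1 only says that the steady-state gain is nonzero and that its sign has been used to orient $e$. The plants of [1], namely $\dot x=\mathcal Ax+\mathcal B\psi(u)$ with $\mathcal B$ bounded and an admissible output $\mathcal Cx$, are the special case

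$$\mathcal E=-\mathcal A^{-1}\mathcal B,\qquad y=\mathcal B^*\mathcal Px,\qquad e=\pm\,\mathcal Cx-r,\qquad G=\mp\,\mathcal C\mathcal A^{-1}\mathcal B.$$

**Definition 1.** A map $\psi:\mathbb R^m\to\mathbb R^m$ is an *admissible nonlinearity* if it is the gradient of a convex function $\Psi$ and is Lipschitz with some constant $L>0$.

For $m=1$, this is any nondecreasing Lipschitz function. For $m>1$, it includes componentwise saturations and projections onto closed convex sets. By the Baillon–Haddad theorem [22], such maps satisfy

$$(\psi(u_1)-\psi(u_2))\cdot(u_1-u_2)\ge L^{-1}|\psi(u_1)-\psi(u_2)|^2. \tag{3}$$

The only constant input for which the equilibrium has zero error is $p^\star=G^{-1}(r+\mathcal C_e\mathcal A^{-1}d)$. The corresponding state and output are

$$x^\star=\mathcal Ep^\star-\mathcal A^{-1}d,\qquad y^\star=Hp^\star-\mathcal C_y\mathcal A^{-1}d.$$

**Definition 2.** The pair $(d,r)$ is *feasible* if $\psi(u)=p^\star$ has exactly one solution $u^\star$. We then set $v^\star=u^\star+y^\star$.

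For a saturation, this means that $p^\star$ lies strictly inside the limits.

## III. Controller design

### A. Output feedback design

A *gain profile* is a nonincreasing, locally Lipschitz function $\kappa:\mathbb R_+\to(0,\infty)$. The controller is

$$u=v-y,\qquad \dot v=-\kappa(\ell)\,e,\qquad \ell(0)=0, \tag{4}$$

with either the *time clock* $\dot\ell=1$ or the *error clock* $\dot\ell=|e|^2$. The second choice gives a time-invariant controller; gains driven by the accumulated squared error appear in [4]. Nothing in (4) depends on the plant, on $\psi$ or on $d$.

### B. Well-posedness and global regulation

**Theorem 1 (Regulation).** *Let Assumptions 1 and 2 hold, let $\psi$ be admissible, and let $(d,r)$ be feasible. Let the gain profile $\kappa$ satisfy (1). With either clock, the closed loop (2), (4) has a unique solution on $\mathbb R_+$ for every $(x(0),v(0))\in\mathcal X\times\mathbb R^m$, and*

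$$\lim_{t\to\infty}\Big(\|x(t)-x^\star\|+|v(t)-v^\star|+\|e\|_{L^2(t,t+1)}\Big)=0.$$

*With the time clock, $(x^\star,v^\star)$ is also Lyapunov stable with respect to the data at $t=0$.*

In a solution, $x$ is continuous, $v$ and $\ell$ are locally absolutely continuous, and $p,y,e$ belong to $L^2_{\rm loc}$. If $e=\mathcal Cx-r$ with $\mathcal C$ bounded, the theorem gives $e(t)\to0$. Since the controller is the same for all plants, it tolerates every model error that preserves the assumptions and feasibility.

### C. Necessity of the conditions on the gain

A *modal plant* is a finite or countable family of undamped oscillators

$$\dot x_j=i\omega_jx_j+b_jp,\qquad y=\sum_jb_j\operatorname{Re}x_j,\qquad e=\sum_jc_j\operatorname{Im}x_j, \tag{5}$$

with $x_j\in\mathbb C$. The real sequences $(b_j)$ and $(c_j)$ are square summable, and $b_j\ne0$. The frequencies $\omega_j>0$ are distinct, and tend to infinity if there are infinitely many.

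Such a plant is conservative, has bounded input and output operators, and satisfies Assumption 1. It has $H=0$ and $G=\sum b_jc_j/\omega_j$. Taking the time average of a free output against $e^{-i\omega_jt}$ shows that it is approximately observable. Thus Assumption 2 holds when $G>0$.

**Theorem 2 (Necessity).** *Let $\kappa$ be a gain profile, fix either clock, and let $d=0$, $r=0$.*

1. *Suppose that $\int_0^\infty\kappa<\infty$ and that $\psi$ is the unit saturation. For every single-input plant satisfying Assumptions 1 and 2, some closed-loop solution has a constant nonzero error.*
2. *Suppose that $\int_0^\infty\kappa^2=\infty$ and that $\psi(u)=u$. Take any finite modal plant with $G>0$, and any $\varepsilon>0$. One can attach further modes, whose coefficients $(b_j)$ and $(c_j)$ have norm at most $\varepsilon$, so that the result is a modal plant with $G>0$ and has a closed-loop solution with $v(0)=0$, $\|x(0)\|\le\varepsilon$ and $\sup_t\|x(t)\|=\infty$.*

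Call (4) *universal* if the limit in Theorem 1 holds for all plants, nonlinearities, feasible pairs and initial states considered there.

**Corollary 1.** *With either clock, the controller (4) is universal if and only if its gain profile satisfies (1). In particular, $\kappa(\ell)=(1+\ell)^{-\alpha}$, with $\alpha\ge0$, is universal exactly when $1/2<\alpha\le1$.*

With a linear actuator, a finite modal plant with $G>0$ is regulated by every sufficiently small constant gain [2]. Item 2 is therefore an infinite-dimensional effect, caused by arbitrarily weakly coupled modes.

## IV. Proofs

### A. Reduction and well-posedness

In Sections IV-A to IV-D, the hypotheses of Theorem 1 hold. We equip $\mathcal X$ with the product $\langle\mathcal P\cdot,\cdot\rangle$ and measure $x,p,u,y,v$ from their equilibrium values. Then $d=0$, $r=0$, and $\psi(u)=0$ if and only if $u=0$. We normalize $\Psi(0)=0$, so that $\Psi\ge0$. The letter $c$ denotes constants depending only on the plant, $L$ and $\kappa(0)$.

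Let $\mathcal M=\mathcal C_e\mathcal A^{-1}$ be the forwarding operator used in [1]. Every solution of the linear system satisfies

$$\|x(t)\|^2-\|x(s)\|^2\le2\int_s^tp\cdot y, \tag{6}$$

$$\tfrac{d}{dt}\mathcal A^{-1}x=x-\mathcal Ep,\qquad \tfrac{d}{dt}\mathcal Mx=e-Gp. \tag{7}$$

These relations hold for classical solutions and pass to the limit in integrated form. Taking $x=\mathcal Ep$ in the passivity inequality shows that $H\ge0$.

**Lemma 1.** *For every $v\in\mathbb R^m$, the equation $a=\psi(v-Ha)$ has a unique solution $a=\varphi(v)$. The map $\varphi$ is $L$-Lipschitz and vanishes only at $0$. It is the gradient of a convex, positive definite function $\Phi$ with bounded sublevel sets, and*

$$|\varphi(v)|^2\le2L\,\Phi(v)\le L^2|v|^2.$$

*Proof.* Define the convex function

$$\Phi(v)=\min_q\Big\{\Psi(v-Hq)+\tfrac12\,q\cdot Hq\Big\}.$$

The minimum is attained, since it may be taken over the range of $H$. At a minimizer $q$, the vector $a=\psi(v-Hq)$ satisfies $Ha=Hq$, so it solves the equation. The function $\Phi$ is touched from above at $v$ by a differentiable function with gradient $a$. Being convex, it is differentiable at $v$ with gradient $a$.

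For two solutions, (3) and $H\ge0$ give $|a_1-a_2|^2\le L(a_1-a_2)\cdot(v_1-v_2)$. This proves uniqueness and the Lipschitz bound. Next, $\varphi(v)=0$ is equivalent to $\psi(v)=0$, hence to $v=0$. Thus $0$ is the only minimizer of the convex function $\Phi$, and $\Phi(0)=0$, so its sublevel sets are bounded. The last inequalities are the usual ones for a nonnegative function with $L$-Lipschitz gradient that vanishes at $0$. ∎

We call the linear system with the feedback $p=\psi(v-y)$ the *damped plant*.

**Lemma 2.** *For every $x(0)\in\mathcal X$ and $v\in L^2_{\rm loc}$, the damped plant has a unique solution. The difference of two solutions satisfies*

$$\|\Delta x(t)\|^2+\frac1L\int_0^t|\Delta p|^2\le\|\Delta x(0)\|^2+L\int_0^t|\Delta v|^2. \tag{8}$$

*The closed loop has a unique global solution. For every $T$, the quantity $\sup_{[0,T]}(\|x\|+|v|)$ is bounded by a constant times $\|x(0)\|+|v(0)|$.*

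*Proof.* By (3),

$$2\Delta p\cdot\Delta y\le2\Delta p\cdot\Delta v-\tfrac2L|\Delta p|^2\le L|\Delta v|^2-\tfrac1L|\Delta p|^2,$$

so (8) follows from (6).

On $L^2(0,T)$, write $y=y^0+Fp$, where $y^0$ is the free response. The operator $F$ is bounded, and it is monotone by (6). We must solve $v-y^0\in\psi^{-1}(p)+Fp$. The operator $\psi^{-1}$ is maximal monotone, and strongly monotone by (3). Adding a monotone Lipschitz operator preserves maximality, and a strongly monotone maximal operator is onto [23, Ch. II]. Hence a solution exists.

For $T\le1$, (8) and well-posedness give $\|\Delta e\|_{L^2(0,T)}\le c\sqrt T\sup_{[0,T]}|\Delta v|$ when the initial state is fixed. Therefore the map

$$v\mapsto v(0)-\int_0^{\cdot}\kappa(\ell)e$$

is a contraction on a ball of $C^0([0,T])$, for a time $T$ depending only on a bound for the current state. On any bounded interval, $|\dot v|\le\kappa(0)|e|$ and $\|e\|_{L^2(0,t)}$ is bounded by a constant times $\|x(0)\|+\|v\|_{L^2(0,t)}$. Gronwall's lemma gives the stated bound, and hence global existence. ∎

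### B. An estimate for the damped plant

For a solution of the damped plant, we set

$$a=\varphi(v),\qquad \xi=x-\mathcal Ea,\qquad \delta=p-a.$$

Thus $\xi$ and $\delta$ measure the distance to the equilibrium associated with the current value of $v$.

**Proposition 1.** *If $v\in H^1(t_0,T)$, then*

$$\sup_{[t_0,T]}\|\xi\|+\|\delta\|_{L^2(t_0,T)}\le c\big(\|\xi(t_0)\|+\|\dot v\|_{L^2(t_0,T)}\big). \tag{9}$$

*The constant does not depend on $t_0$, on $T$, or on the size of the solution.*

*Proof.* Extend $v$ continuously to $\mathbb R$ by constants, and put $\rho=\|\dot v\|_2$. Then $\|\dot a\|_2\le L\rho$.

*A comparison solution.* Let $\bar\omega=1/(2\|\mathcal A^{-1}\|)$. The operator $I-i\omega\mathcal A^{-1}$ has an inverse of norm at most $2$ for $|\omega|\le\bar\omega$. Choose a Schwartz function $\chi$ such that

$$\chi\ge0,\qquad\int\chi=1,\qquad\operatorname{supp}\hat\chi\subset(-\bar\omega,\bar\omega).$$

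A normalized square of a real band-limited Schwartz function has these properties.

Define $R$ by $\hat R(\omega)=\hat\chi(\omega)(i\omega-\mathcal A)^{-1}$. It is a real Schwartz function with values in $\mathcal L(\mathcal X,D(\mathcal A))$, and $\dot R=\mathcal AR+\chi I$. Set

$$p_\chi=\chi*a,\qquad \zeta=-R*(\mathcal E\dot a),\qquad x_\chi=\mathcal Ep_\chi+\zeta.$$

Then $\dot\zeta=\mathcal A\zeta-\mathcal E\dot p_\chi$. Hence $x_\chi$ is a classical solution of the linear system with input $p_\chi$. Its outputs are $y_\chi=\mathcal C_y\zeta+Hp_\chi$ and $e_\chi=\mathcal C_e\zeta+Gp_\chi$.

Moreover, $a-p_\chi=\theta*\dot a$, where $\theta(t)=\mathbf 1_{t>0}-\int_{-\infty}^t\chi$ belongs to $L^1\cap L^2$. Young's inequality gives

$$\sup_{\mathbb R}\|x_\chi-\mathcal Ea\|+\|p_\chi-a\|_2+\|y_\chi-Ha\|_2+\|e_\chi-Ga\|_2\le c\rho. \tag{10}$$

*The energy balance.* For $s\in\mathbb R$, write $v_s=v(\cdot-s)$ and $a_s=a(\cdot-s)$, and put

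$$f_s=v-v_s+Ha_s-y_\chi.$$

Since $\|v-v_s\|_2\le|s|\rho$ and $\|a-a_s\|_2\le L|s|\rho$, (10) gives $\|f_s\|_2\le c(1+|s|)\rho$.

We have $p=\psi(v-y)$ and $a_s=\psi(v_s-Ha_s)$. The two arguments of $\psi$ differ by $f_s-(y-y_\chi)$. By (3),

$$(p-a_s)\cdot(y-y_\chi)\le(p-a_s)\cdot f_s-\frac1L|p-a_s|^2\le\frac L2|f_s|^2-\frac1{2L}|p-a_s|^2.$$

Multiply by $\chi(s)\ge0$ and integrate in $s$. As $\int\chi(s)a_s\,ds=p_\chi$, Jensen's inequality yields

$$(p-p_\chi)\cdot(y-y_\chi)\le\frac L2\int\chi(s)|f_s|^2ds-\frac1{2L}|p-p_\chi|^2.$$

Now apply (6) to the solution $x-x_\chi$. For $t\in[t_0,T]$,

$$\|x(t)-x_\chi(t)\|^2+\frac1L\int_{t_0}^t|p-p_\chi|^2\le\|x(t_0)-x_\chi(t_0)\|^2+c\rho^2\int(1+|s|)^2\chi(s)\,ds.$$

Together with (10), this proves (9). ∎

### C. An estimate for the integrator

Along a closed-loop solution, the gain $k(t)=\kappa(\ell(t))$ is positive, nonincreasing and locally absolutely continuous. By (7),

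$$e=Ga+\tfrac d{dt}\mathcal M\xi+\eta,\qquad \eta=G\delta+\mathcal M\mathcal E\dot a. \tag{11}$$

**Proposition 2.** *Let $0\le t_0<T$ and $N=\|\xi(t_0)\|+\|\dot v\|_{L^2(t_0,T)}$. Every closed-loop solution satisfies*

$$\sup_{[t_0,T]}\Phi(v)+\int_{t_0}^T\big(k|a|^2+|k\mathcal M\xi|^2\big)\le c\big(N^2+|v(t_0)|^2\big). \tag{12}$$

*Proof.* All norms are taken on $[t_0,T]$, and signals are extended by zero when Fourier transforms are taken. Proposition 1 gives

$$\sup\|\xi\|+\|\delta\|_2+\|\dot a\|_2+\|\eta\|_2\le cN.$$

Put $S=\sup\Phi(v)+\int_{t_0}^Tk|a|^2$. Then $\sup|a|+\|ka\|_2\le c\sqrt S$.

We first show that

$$\|k\mathcal M\xi\|_2\le c(N+\sqrt S). \tag{13}$$

Let $Z=k\xi\,\mathbf 1_{[t_0,T]}$. Let $\mu$ be the $\mathcal X$-valued measure with density $\dot k\xi$ on $[t_0,T]$ and point masses $Z(t_0)$ at $t_0$ and $-Z(T)$ at $T$. Since $k$ is monotone, $\|\hat\mu(\omega)\|\le2k(t_0)\sup\|\xi\|\le cN$. The first identity in (7), and (11) with $ke=-\dot v$, give respectively

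$$(i\omega\mathcal A^{-1}-I)\hat Z=-\mathcal E\,\widehat{k\delta}-\mathcal A^{-1}\mathcal E\,\widehat{k\dot a}+\mathcal A^{-1}\hat\mu,$$

$$i\omega\mathcal M\hat Z=-\hat{\dot v}-G\,\widehat{ka}-\widehat{k\eta}+\mathcal M\hat\mu.$$

Use the first identity for $|\omega|\le\bar\omega$ and the second for $|\omega|>\bar\omega$, where $1/\omega$ is bounded and square integrable. Plancherel's theorem then gives (13).

Next consider $W=\Phi(v)+k\,a\cdot\mathcal M\xi$. From (11),

$$\dot W=-k\,a\cdot Ga-k\,a\cdot\eta+\dot k\,a\cdot\mathcal M\xi+\dot a\cdot(k\mathcal M\xi). \tag{14}$$

There is $\gamma>0$ with $a\cdot Ga\ge\gamma|a|^2$. The last three terms of (14) have $L^1$ norm at most $cN(N+\sqrt S)$, by the preceding bounds and $\int|\dot k|\le\kappa(0)$. Also, $|W-\Phi(v)|\le cN\sqrt S$. Integration yields

$$S\le c\big(\Phi(v(t_0))+N^2+N\sqrt S\big).$$

Absorbing the last term and using (13) proves (12). ∎

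### D. Proof of Theorem 1

Well-posedness is Lemma 2. By Assumption 1 and Propositions 1 and 2, every interval $J\subset[t_0,T]$ of length at most one satisfies

$$\|e\|_{L^2(J)}\le c\big(\sup_J\|x\|+\|p\|_{L^2(J)}\big)\le c\big(N+|v(t_0)|\big). \tag{15}$$

*Step 1: $\dot v\in L^2(\mathbb R_+)$ and $\int_0^\infty k=\infty$.*

With the time clock, $k=\kappa$. Summing (15) over unit intervals gives, for $t_0\ge1$,

$$\|\dot v\|^2_{L^2(t_0,T)}\le c\big(N+|v(t_0)|\big)^2\int_{t_0-1}^\infty\kappa^2.$$

Fix $t_0$, independently of the solution, so that $c\int_{t_0-1}^\infty\kappa^2\le1/4$. By the definition of $N$,

$$\|\dot v\|_{L^2(t_0,T)}\le\|\xi(t_0)\|+|v(t_0)|\qquad\text{for all }T>t_0.$$

With (9), (12) and Lemma 2, this also bounds $\sup_{\mathbb R_+}(\|x\|^2+\Phi(v))$ by a constant times $\|x(0)\|^2+|v(0)|^2$. Lyapunov stability follows from Lemma 1.

With the error clock,

$$\int_0^\infty|\dot v|^2=\int_0^\infty\kappa(\ell)^2\dot\ell\le\int_0^\infty\kappa^2<\infty.$$

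Then (15) with $t_0=0$ gives $\ell(t)\le K(1+t)$ for some $K>0$. Hence $k(t)\ge\kappa(K(1+t))$, and $k$ is not integrable.

*Step 2: convergence of $v$.* Let $T\to\infty$ in (9) and (12). The functions $x$ and $v$ are bounded, and $\delta$, $\eta$, $\sqrt k\,a$ and $k\mathcal M\xi$ belong to $L^2(\mathbb R_+)$. By (14), $\dot W$ is integrable, so $W$ converges.

The derivative of $k\mathcal M\xi$ is $-\dot v-kGa-k\eta+\dot k\mathcal M\xi$, which belongs to $L^2+L^1$. Thus $k\mathcal M\xi$ is uniformly continuous and square integrable, so it tends to zero. It follows that $\Phi(v)$ converges.

Since $\int k|a|^2<\infty$ and $\int k=\infty$, we have $\liminf|\varphi(v)|=0$. As $v$ is bounded, Lemma 1 gives $\liminf|v|=0$. Therefore $\Phi(v)\to0$ and $v\to0$. Consequently $p=a+\delta$ satisfies $\|p\|_{L^2(t,t+1)}\to0$.

*Step 3: convergence of $x$.* Apply (8) to the solution and its translate by $h>0$:

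$$\|x(t+h)-x(t)\|^2\le\|x(h)-x(0)\|^2+Lh^2\|\dot v\|_2^2.$$

Hence $x$ is uniformly continuous. By (7),

$$\frac1h\int_t^{t+h}x=\mathcal A^{-1}\frac{x(t+h)-x(t)}h+\frac1h\,\mathcal E\int_t^{t+h}p.$$

For fixed $h$, the right side stays in a compact set. It approximates $x(t)$ uniformly as $h\to0$, so the orbit is precompact.

Suppose that $x(t_n)\to\bar x$ with $t_n\to\infty$. By well-posedness and Step 2, $y(t_n+\cdot)$ converges in $L^2_{\rm loc}$ to the free output $\bar y$ generated by $\bar x$. Passing to the limit in $p=\psi(v-y)$ gives $\psi(-\bar y)=0$, so $\bar y=0$. Observability gives $\bar x=0$. Thus $x\to0$, and the first inequality in (15) gives $\|e\|_{L^2(t,t+1)}\to0$. ∎

### E. Proof of Theorem 2

*Item 1.* Consider the equilibrium of the linear system for $p=1$, at which $y=H$ and $e=G$. With this error, $\dot\ell$ is a positive constant, so $v$ decreases by a finite total amount that does not depend on $v(0)$. If $v(0)$ is large enough, then $u=v-H\ge1$ for all time. The actuator remains saturated, and this is a closed-loop solution with $e\equiv G$.

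*Item 2.* From now on, $p=v-y$ and $v(0)=0$. We use the following continuity property. For a modal plant,

$$y=y^0+h_y*p,\qquad e=e^0+h_e*p,$$

where $y^0,e^0$ are the free responses, convolution is over $[0,t]$, and

$$h_y(t)=\sum b_j^2\cos\omega_jt,\qquad h_e(t)=\sum b_jc_j\sin\omega_jt.$$

The closed loop is a Volterra system with a locally Lipschitz nonlinearity. Its solutions are bounded on $[0,T]$ because $|\dot v|\le\kappa(0)|e|$. By Gronwall's lemma, $p\in C^0([0,T])$ depends continuously on $(y^0,e^0,h_y,h_e)\in C^0([0,T])^4$.

Say that a family of additional modes has *size* at most $\varepsilon$ if its sequences $(b_j)$, $(c_j)$ and $(x_j(0))$ have norm at most $\varepsilon$. Attaching it changes each of the four functions by at most $\varepsilon^2$, whatever its frequencies.

**Lemma 3.** *Assume that $\int_0^\infty\kappa^2=\infty$. Take a nonempty finite modal plant, an initial state, and numbers $\varepsilon,\Omega,K>0$. One can attach finitely many modes, of size at most $\varepsilon$ and with frequencies above $\Omega$, so that the result is a modal plant and $\|x(T)\|>K$ for some $T$.*

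*Proof.* Choose $\omega$ so that $\omega-2$ exceeds $\Omega$ and all existing frequencies. We first attach two idealized components.

The *source* is a mode of frequency $\omega$ with input coefficient $0$, and with sensor coefficient and initial state both equal to $\varepsilon/2$. It adds $(\varepsilon^2/4)\sin\omega t$ to $e$.

The *absorber* is a continuum of modes, initially at rest and not seen by $e$:

$$\dot x_\nu=i\nu x_\nu+\beta(\nu)p,\qquad |\nu-\omega|<2.$$

Here $\beta$ is smooth, compactly supported in this interval, positive on $[\omega-1,\omega+1]$, and has $L^2$ norm less than $\varepsilon/2$. The absorber adds $h*p$ to $y$, where $h(t)=\int\beta(\nu)^2\cos\nu t\,d\nu$ decays rapidly. With $p_T=p\mathbf 1_{[0,T]}$, its squared norm at time $T$ is

$$\int\beta(\nu)^2|\hat p_T(\nu)|^2d\nu=\int_0^T\!\!\int_0^Th(t-s)p(t)p(s)\,ds\,dt. \tag{16}$$

We claim that the state of this enlarged plant is unbounded in closed loop. Suppose that it is bounded. Then $y$, $e$ and $\dot v$ are bounded. The equation of any original mode bounds $\int_t^{t+1}p$, hence $\int_t^{t+1}v$. It follows that $v$ and $p$ are bounded. Also, $\ell(t)\le K_1t$ for some $K_1>0$, so that

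$$I(T):=\int_0^Tk^2\longrightarrow\infty.$$

For a weight $g\in\{k,k^2\}$, define

$$J_gf=\int_0^Tg(t)f(t)e^{-i\omega t}dt.$$

All estimates below are for $T\to\infty$. Since $g$ is positive and nonincreasing, integration by parts gives, for bounded, locally absolutely continuous $f$,

$$J_g\dot f=i\omega J_gf+O(1). \tag{17}$$

We first bound $J_gp$. The function $g_T=g\mathbf 1_{[0,T]}$ has total variation at most $2g(0)$. Take a Schwartz function $\chi_1$ of integral one with $\operatorname{supp}\hat\chi_1\subset[-1,1]$. Then $\|g_T-\chi_1*g_T\|_{L^1}=O(1)$. By the boundedness of $p$, Parseval's identity, and the boundedness of (16),

$$|J_gp|\le O(1)+O\big(\|g_T\|_2\,\|\hat p_T\|_{L^2(\omega-1,\omega+1)}\big)=O(\sqrt I). \tag{18}$$

For an original mode, (17) gives

$$i(\omega-\omega_j)J_gx_j=b_jJ_gp+O(1),\qquad i(\omega+\omega_j)J_g\overline{x_j}=b_jJ_gp+O(1).$$

For the absorber, $\int_0^\infty|g_T(s+\tau)-g_T(s)|\,ds\le g(0)\tau$ when $\tau\ge0$. Fubini's theorem and the rapid decay of $h$ therefore give

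$$J_g(h*p)=\Big(\int_0^\infty h(\tau)e^{-i\omega\tau}d\tau\Big)J_gp+O(1).$$

Combining these relations with (18), we obtain

$$J_ky=O(\sqrt I),\qquad J_{k^2}e=\frac{\varepsilon^2}4J_{k^2}(\sin\omega t)+O(\sqrt I)=\frac{\varepsilon^2}{8i}\,I+O(\sqrt I).$$

Since $v=p+y$, it follows that $J_kv=O(\sqrt I)$. On the other hand, (17) and $\dot v=-ke$ give $i\omega J_kv=-J_{k^2}e+O(1)$. Thus $I=O(\sqrt I)$, a contradiction.

Fix $T$ at which the state of the enlarged plant has norm greater than $K$. Replace the absorber by a Riemann sum with distinct frequencies $\nu_j\ne\omega$ and coefficients $b_j=\beta(\nu_j)\sqrt{\Delta\nu}$, discarding zero coefficients. Give the source a small nonzero input coefficient. The four functions in the Volterra system, and the kernel in (16), change arbitrarily little on $[0,T]$. By continuity, the inequality $\|x(T)\|>K$ persists. For a fine enough sum, the attached family has size at most $\varepsilon$. ∎

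We now complete the proof of item 2. Start with the given plant $\Sigma_0$ at rest, and choose $\varepsilon_1\le\varepsilon/2$ such that $4\varepsilon_1^2$ is smaller than its steady-state gain.

Given $\Sigma_{n-1}$ and $\varepsilon_n$, apply Lemma 3 with $\varepsilon_n$ and $\Omega=K=n$. This produces $\Sigma_n$ and a time $T_n$ with $\|x(T_n)\|>n$. By the continuity property, we can choose $\varepsilon_{n+1}\le\varepsilon_n/2$ so that this inequality survives the attachment of any family of size at most $2\varepsilon_{n+1}$.

The union of all the modes is a modal plant, because the frequencies attached at stage $n$ exceed $n$. The attached modes have total size at most $2\varepsilon_1\le\varepsilon$ and change $G$ by at most $4\varepsilon_1^2$. Hence $G>0$. The modes attached after stage $n$ have size at most $2\varepsilon_{n+1}$, so the resulting solution satisfies $\|x(T_n)\|>n$ for every $n$. ∎

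## V. Examples of wave equations

### A. A string with saturated boundary control

We take the string of [1] and add an unknown load $f\in L^2(0,1)$ and a sensor at an unknown position $z_0\in(0,1]$:

$$w_{tt}=w_{zz}+f,\qquad w(0,t)=0,\qquad w_z(1,t)=\psi(u),$$

$$y=w_t(1,t),\qquad e=w(z_0,t)-r.$$

The state $(w,w_t)$ lies in $\{w\in H^1(0,1):w(0)=0\}\times L^2(0,1)$, with the energy norm. Here $\mathcal Ep=(zp,0)$, $H=0$ and $G=z_0$. Integration by parts gives passivity, and $\mathcal A^{-1}$ is compact.

In the linear system, $w_t\mp w_z$ travel at unit speed and take the values $y\mp p$ at $z=1$. This gives well-posedness. For $p=0$, it also gives $\int_0^2y^2=2\|x(0)\|^2$, hence observability.

Let $\psi$ be the saturation at level $\bar p$. Feasibility reads

$$\Big|r-\int_0^1\min(z,z_0)f(z)\,dz\Big|<z_0\bar p.$$

Under this condition, Theorem 1 gives convergence in the energy space and $w(z_0,t)\to r$, using only two point measurements. For this plant, the error clock stops reducing the gain at a positive value.

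**Proposition 3.** *For the saturated string with feasible $(f,r)$, a gain profile satisfying (1) and the error clock, every solution has $e\in L^2(\mathbb R_+)$ and $\lim_{t\to\infty}\kappa(\ell(t))>0$.*

*Proof.* We use the coordinates of Section IV-A. There is $\sigma>0$ such that $\psi(s)=s$ for $|s|\le2\sigma$. Since $v$ is bounded and $\dot v\in L^2$, the comparison solution of Proposition 1 can be built with $t_0=0$ and $T=\infty$, and (10) still holds. A tilde denotes the difference from this solution. Then $\tilde x$ is bounded and $\tilde p\in L^2$.

Put $q=v-y_\chi$. The functions $y_\chi$ and $a-p_\chi$ are convolutions of $L^2$ functions, so they tend to zero. Also, $v\to0$, so $a=v$ for large $t$. Thus $q\to0$, and $q-p_\chi$ belongs to $L^2$ and tends to zero. Once $|q|\le\sigma$ and $|q-p_\chi|\le\sigma/2$,

$$\tilde p\,\tilde y=\big(\psi(q-\tilde y)-q\big)\tilde y+(q-p_\chi)\tilde y\le-\tfrac12\min(|\tilde y|,\sigma)\,|\tilde y|+\tfrac12|q-p_\chi|^2.$$

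By (6), $\tilde y\in L^1+L^2$. For $t\ge1$, the characteristics give

$$2\dot{\tilde e}(t)=(\tilde y-\tilde p)(t+1-z_0)+(\tilde y+\tilde p)(t-1+z_0),$$

so $\dot{\tilde e}\in L^1+L^2$ as well.

Apply the Fourier argument for (13) to $\tilde x\mathbf 1_{[1,T]}$. Its low frequencies are bounded in $L^2$ by (7), since $\tilde p\in L^2$ and $\tilde x$ is bounded. The error $\tilde e$ is a bounded functional of $\tilde x$, and its high frequencies are bounded in $L^2$ by the estimate on $\dot{\tilde e}$. These bounds do not depend on $T$. Hence $\tilde e\in L^2$, and $e-Ga\in L^2$ by (10). Finally, (12) gives

$$\int_0^{\ell(\infty)}\kappa=\int_0^\infty ke^2\le2G^2\int_0^\infty ka^2+2\kappa(0)\|e-Ga\|_2^2<\infty.$$

As $\kappa$ is not integrable, $\ell(\infty)=\|e\|_2^2$ is finite. ∎

### B. A string that no constant gain regulates

Consider $w_{tt}=w_{zz}+b(z)p$ on $(0,\pi)$, with Dirichlet conditions and outputs

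$$y=\int_0^\pi b\,w_t\,dz,\qquad e=\int_0^\pi c\,w\,dz.$$

In the orthonormal sine basis, let $b$ and $c$ have coefficients $n^{-4}$ and $n^{-1}$. This is a modal plant with $G=\sum n^{-7}>0$, so Theorem 1 applies.

Now take $\psi(u)=u$ and a constant gain $k>0$. The closed loop has a solution proportional to $e^{st}$ whenever $\operatorname{Re}s>0$ and

$$s+\sum_{j\ge1}\frac{j^{-8}s^2+kj^{-5}}{s^2+j^2}=0.$$

On the disc $|s-in|\le1/2$, the sum over $j\ne n$ is bounded uniformly in $n$. Put $s=in+n^{-7}\lambda$ and multiply the equation by $n^5(s^2+n^2)$. It becomes

$$k-2\lambda+o(1)=0,$$

uniformly for bounded $\lambda$. By Rouché's theorem, there are roots $s=in+(k/2+o(1))n^{-7}$. Every positive constant gain therefore produces infinitely many unstable eigenvalues, although the damping term alone stabilizes the plant strongly.

## VI. Conclusion

We have shown that one proportional-integral controller regulates all plants satisfying Assumptions 1 and 2, globally and through any admissible nonlinearity, whenever the constant reference and disturbance are feasible. Among positive nonincreasing, locally Lipschitz gain profiles, the Robbins–Monro conditions are exactly what this requires. The model and the full state used in forwarding can thus be replaced by the passive output and sign information on the steady-state gain.

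The price is a gain that may tend to zero, and we give no convergence rate. With the error clock, we prove convergence but not Lyapunov stability. The counterexample for gains that are not square integrable uses a linear actuator, so the threshold for one prescribed nonlinearity may be different. Determining that threshold, and treating sinusoidal references, are natural next steps.
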